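# Every Polynomially Fair Pivoting Rule Is Exponentially Slow on Abstract Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen and Zwick showed that Random-Edge may need $2^{\Omega(\sqrt{n\log n})}$ steps on an Acyclic Unique Sink Orientation (AUSO) of the $n$-cube. We raise this bound to $2^{\Omega(n)}$ and prove it for *every polynomially fair* rule. These are the rules that, after any history, have probability at most $1/2$ of ignoring a given improving coordinate for the next $\mathrm{poly}(n)$ steps. A rule sees the orientation only at the vertices it visits, but it may use randomness and unlimited memory. Examples are Random-Edge, round-robin rules with a secret order, and any rule that takes a Random-Edge step with inverse polynomial probability at each step.

The bound follows from a statement about all rules. For every constant $C$ and all large $n$, there is a single distribution of AUSOs on which every rule, with probability $1-2^{-\Omega(n)}$, either makes $2^{\Omega(n)}$ steps or ignores the same $\Omega(n)$ improving coordinates for $n^C$ consecutive steps. The implied constants depend on $C$.

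**Keywords and phrases** Simplex algorithm, Pivoting rules, Random-Edge, Fairness, Acyclic Unique Sink Orientations

## 1 Introduction

**The simplex algorithm on abstract cubes.** The simplex algorithm walks along improving edges of a polytope, guided by a pivoting rule. A generic objective function orients the edges so that there is no directed cycle and every face has exactly one sink. Orientations of the $n$-cube with these two properties are called *Acyclic Unique Sink Orientations*, or $n$-AUSOs (see Szabó and Welzl [13]). They model rules that use only the directions of the edges. All our results concern this abstract setting, and we do not claim that our AUSOs come from linear programs.

**Randomized pivoting rules.** Gärtner [4] proved that the Random-Facet rule of Kalai [8] and of Matoušek, Sharir and Welzl [9] solves every $n$-AUSO in at most $e^{2\sqrt n}$ expected steps. Random-Edge follows a uniformly random improving edge. For this rule, Matoušek and Szabó [10] obtained a lower bound of $2^{\Omega(n^{1/3})}$. Hansen and Zwick [6] improved it to $2^{\Omega(\sqrt{n\log n})}$ steps with probability $1-2^{-\Omega(\sqrt n)}$, which separates the two rules. We know of no better published lower bound. Hansen, Paterson and Zwick [5] gave an upper bound of $1.8^n$, and Friedmann, Hansen and Zwick [3] gave a subexponential lower bound on linear programs.

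**Other lower bounds.** Exponential lower bounds on AUSOs are known for several individual deterministic rules. They include Cunningham's round-robin rule (Avis and Friedmann [1]), further history-based rules (Thomas [14]), and the rule that switches all improving coordinates at once (Schurr and Szabó [12]). Baligács, Disser and Mosis [2] recently proved a lower bound of $n^{\Omega(\log n)}$ for all randomized sink-finding algorithms.

**Our results.** Random-Facet may ignore an improving coordinate for a very long time, whereas Random-Edge is unlikely to ignore it for much more than $n$ steps. We show that this property alone makes Random-Edge exponentially slow.

Let $C\ge1$ and $n\ge 2^{200C}$ be integers, and let $\gamma=2^{-30C}$. We construct a distribution of $n$-AUSOs on which every rule, from every starting vertex, does one of two things with probability at least $1-2^{-2\gamma n}$ (Theorem 13):

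- it makes at least $2^{\gamma n}$ steps, or
- it ignores one set of at least $\gamma n$ improving coordinates for $n^C$ consecutive steps.

It follows that every polynomially fair rule makes $2^{\Omega(n)}$ steps with probability $1-2^{-\Omega(n)}$ on some AUSO (Theorem 16 and Corollary 17). This is optimal up to the constant in the exponent. It improves the main theorem of [6] in the number of steps, in the failure probability, and in the class of rules covered. Rules may even switch several improving coordinates in one step.

**Techniques.** The constructions of [10, 6] double the length of the walk by restarting it in a randomly translated hypersink. Each doubling consumes a new block of coordinates. We instead lead the walk through $2^{\Omega(n)}$ *phases* that reuse the same coordinates. Each phase has its own orientation, and conflicts between these orientations are resolved with the help of a hidden random vertex. A rule is exponentially unlikely to notice the changes as long as it sees linearly many improving edges of a suitable kind.

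We use two ingredients of Baligács, Disser and Mosis [2]. The first is their family of certified AUSOs, in which hypersinks can be planted. The second is their recursive construction of AUSOs in which vertices of small outdegree are hard to find. For polynomially many queries, their analysis bounds the failure probability by $\exp(-\Omega(n^{1/4}))$, which is too weak for exponentially many phases. We vary the construction and give an analysis that yields $\exp(-\Omega(n))$. This strengthening and the phase construction are the new technical parts of the paper. We include proofs of everything we use from [2].

**Organization of paper.** Section 2 defines AUSOs, rules and fairness. Section 3 develops the planting and gluing operations. Section 4 proves the lower bound, assuming a lemma whose proof occupies Section 5. Section 6 applies the bound to fair rules, and Section 7 lists some remaining questions.

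## 2 Acyclic Unique Sink Orientations and Fair Rules

We consider cubes $\{0,1\}^I$ over finite coordinate sets $I$. For $K\subseteq I$ and a vertex $v$, the *face* $F(K,v)$ consists of the vertices that agree with $v$ on $K$. Given an orientation $A$, we write $A(x)$ for the set of coordinates whose edges leave $x$. These coordinates are *improving* at $x$.

A directed edge in coordinate $a$ *points toward* $v$ if its head agrees with $v$ in coordinate $a$. If $a\in K$, the edge points *toward* $F(K,v)$ when it points toward $v$, and *away from* $F(K,v)$ otherwise. Thus an edge points toward a face exactly when it points toward every vertex of the face.

▶ **Definition 1** (AUSOs and hypersinks). An orientation is an *AUSO* if it has no directed cycle and each face has exactly one sink. A face is a *hypersink* if no edge leaves it.

The *uniform* AUSO $U_v$ has all edges pointing toward $v$.

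▶ **Lemma 2** (Hypersink replacement [11]). *If the orientation inside a hypersink of an AUSO is replaced by any AUSO of that face, the result is an AUSO.*

▶ **Definition 3** (Rules). A *rule* walks from a given vertex until it reaches the sink. At each vertex $x$ it is told $A(x)$, and it makes a *step* by switching a nonempty subset of $A(x)$. Its choice may depend in any way on what it has seen so far and on private random bits.

Pivoting rules of the simplex algorithm switch one coordinate per step. We also use *query algorithms*, which may ask for $A(x)$ at arbitrary vertices $x$. On sequences of answers that come from no AUSO, we let rules and algorithms act in some fixed legal way.

▶ **Definition 4** (Fairness). A step *ignores* a set $S$ of coordinates if all of $S$ is improving and none of $S$ is switched. A rule is *$(k,\tau)$-fair* in dimension $n$ if the following holds on every $n$-AUSO and for every set $S$ of size $k$. Conditioned on any initial part of the walk, the probability that the walk continues with $\tau$ steps that all ignore $S$ is at most $1/2$. A rule is *polynomially fair* if it is $(1,n^{O(1)})$-fair.

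We use the Chernoff bound in the form $\Pr[X\le\mu/2]\le e^{-\mu/8}$, where $X$ is binomial or hypergeometric with mean at least $\mu$. (For the hypergeometric case see Hoeffding [7].)

## 3 Planting and Gluing

Definition 5 and Lemma 6, including its proof, are due to Baligács, Disser and Mosis [2]. Lemmas 8 and 9 restate steps of their construction in the generality that we need.

We consider AUSOs in which some edges are labeled *certified*. The labels are never shown to a rule or an algorithm. A face is *certified* if it is a hypersink and all edges entering it are certified.

▶ **Definition 5** (Certified AUSOs [2]). The families $\mathcal R(I)$ are the smallest families with the following two properties.

1. Every uniform AUSO of $\{0,1\}^I$, with all edges certified, belongs to $\mathcal R(I)$.
2. Let $F=F(K,v)$ be a certified face of $A\in\mathcal R(I)$, and let $B\in\mathcal R(I\setminus K)$. Define $A[F\leftarrow B]$ by copying $B$, with its labels, into $F$ and decertifying all edges that point away from $F$. Then $A[F\leftarrow B]\in\mathcal R(I)$.

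The *width* of a vertex is the number of certified edges that leave it.

All these orientations are AUSOs by Lemma 2.

Let $J\subseteq I$ and $A\in\mathcal R(J)$. The *extension of $A$ to $I$ toward $v$* directs and labels the edges in the coordinates of $J$ as $A$ does. All other edges are certified and point toward $v$. The extension belongs to $\mathcal R(I)$, by induction. Indeed, a uniform AUSO extends to a uniform AUSO. The extension of $A[F\leftarrow B]$ is obtained from that of $A$ by replacing $F\times\{0,1\}^{I\setminus J}$ with the extension of $B$.

▶ **Lemma 6** (Planting a face [2]). *Let $A\in\mathcal R(I)$, let $F$ be a face, and let $v\in F$. There is $A'\in\mathcal R(I)$ such that:*

*(i) In $A'$, the face $F$ is certified, and every vertex outside $F$ has a certified outgoing edge that points toward $F$.*

*(ii) Every certified edge of $A$ that points toward $v$ keeps its direction and label in $A'$.*

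*(iii) If $x$ has a certified outgoing edge in $A$ that points toward $F$, then $A'(x)=A(x)$.*

**Proof.** We begin with a reduction. Let $G\supseteq F$ be a face such that every certified edge of $A$ pointing toward $F$ also points toward $G$. Suppose that $A''$ satisfies (i)–(iii) for $G$ and $v$. We claim that $A'=A''[G\leftarrow U_v]$ satisfies them for $F$ and $v$.

All edges inside $G$ are now certified and point toward $v$, and no edge pointing toward $v$ was decertified. As edges pointing toward $G$ also point toward $F$, we get (i) and (ii). A vertex $x$ as in (iii) has a certified outgoing edge pointing toward $G$. Hence $x\notin G$ and $A'(x)=A''(x)=A(x)$.

We now use induction on the construction of $A$. If $A=U_y$, apply the reduction with $A''=A$, taking for $G$ the smallest face that contains $F$ and $y$.

Otherwise $A=B_1[R\leftarrow B_2]$. Let $y$ be the vertex of $R$ closest to $v$. No certified edge of $A$ points away from $R$, so every certified edge that points toward $v$ also points toward $y$. By the reduction, we may enlarge $F$ to the smallest face containing $F$ and $y$. We therefore assume that $y\in F$.

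Let $B_1'$ be given by induction for $(B_1,F,y)$. Let $B_2'$ be given by induction for $(B_2,F\cap R,y)$, within the cube $R$. The edges entering $R$ point toward $y$, so $R$ is still certified in $B_1'$. Set $A'=B_1'[R\leftarrow B_2']$.

This replacement decertifies no edge pointing toward $y$, and hence none pointing toward $F$. Every edge leaving a vertex of $R$ lies inside $R$, where pointing toward $F$ and pointing toward $F\cap R$ mean the same. Thus (i)–(iii) are inherited from $B_2'$ for the vertices and edges inside $R$, and from $B_1'$ for all others. ◀

▶ **Definition 7** (Cylinders). Let $D\subseteq I$ and let $m\ge1$ be an integer. The *cylinder* $Z(D,v,m)$ consists of the vertices that differ from $v$ in fewer than $m$ coordinates of $D$. It is the union of its *pieces*, the faces $F(K,v)$ with $K\subseteq D$ and $|D\setminus K|<m$. A cylinder is *absorbing* if all its pieces are hypersinks, and *certified* if all its pieces are certified.

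A vertex is *drawn to* $Z(D,v,m)$ if at least $m$ of its certified outgoing edges lie in coordinates of $D$ and point toward $v$.

A vertex drawn to a cylinder lies outside it.

▶ **Lemma 8** (Planting cylinders). *Let $A\in\mathcal R(I)$ and $Z_i=Z(D_i,v,m)$ for $1\le i\le r$. There is $A'\in\mathcal R(I)$ such that:*

*(i) In $A'$, each $Z_i$ is certified, and every vertex outside $Z_i$ is drawn to $Z_i$.*

*(ii) Every certified edge of $A$ that points toward $v$ keeps its direction and label in $A'$.*

*(iii) If $x$ is drawn to all of $Z_1,\dots,Z_r$ in $A$, then $A'(x)=A(x)$.*

**Proof.** A vertex is drawn to a cylinder exactly when, for each piece, it has a certified outgoing edge pointing toward that piece. Apply Lemma 6 to all pieces of all cylinders in turn, always with the vertex $v$. An edge pointing toward a piece points toward $v$. Once it is certified, it therefore survives all later applications. The three claims follow. ◀

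We fix one such $A'$ for each input and say that it is obtained by *planting* the cylinders in $A$.

▶ **Lemma 9** (Gluing). *Let $Z_i=Z(D_i,v,m)$ for $1\le i\le r$, and let $Z_0$ be the whole cube. The* index *of a vertex $x$ is the largest $i$ with $x\in Z_i$. Given AUSOs $A_0,\dots,A_r$ of $\{0,1\}^I$, define $A(x)=A_i(x)$, where $i$ is the index of $x$.*

*(a) If $Z_u$ is absorbing in $A_i$ whenever $u\ge\max\{i,1\}$, then $A$ is an AUSO.*

*(b) Suppose that $A_0\in\mathcal R(I)$ and that $Z_1,\dots,Z_r$ are certified in $A_0$. Suppose also that each $A_i$ with $i\ge1$ is the extension toward $v$ of a member of $\mathcal R(I\setminus(D_i\cup\dots\cup D_r))$. Then $A$ has a labeling with $A\in\mathcal R(I)$ in which an edge leaving a vertex of index $i$ has its label from $A_i$. The only possible exceptions are edges that leave a vertex of index $0$, lie in a coordinate of $D_1\cup\dots\cup D_r$, and do not point toward $v$.*

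**Proof.** (a) Start with $A_0$. In stage $i=1,\dots,r$, replace the pieces of $Z_i$, one at a time, by the corresponding restrictions of $A_i$. During stage $i$, every edge is directed as in one of $A_0,\dots,A_i$. The pieces of $Z_i$ are therefore hypersinks, and Lemma 2 applies to each replacement.

Let $x$ have index $i\ge1$, and let $F$ be a piece of $Z_i$ containing it. After stage $i$, the edges at $x$ inside $F$ are directed as in $A_i$. The other edges at $x$ enter $x$, as they do in $A_i$. Later stages do not redirect edges at $x$, and no stage redirects an edge at a vertex of index $0$. The resulting AUSO is thus $A$.

(b) For $i\ge1$, all edges of $A_i$ in the coordinates of $D_i\cup\dots\cup D_r$ are certified and point toward $v$. Hence (a) applies. We carry out its replacements as in Definition 5. The restriction of $A_i$ to a piece of $Z_i$ is itself an extension, so it belongs to the required family.

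Outside the replaced piece, a replacement in stage $i$ decertifies only edges in coordinates of $D_i$ that do not point toward $v$. The edges entering a piece of $Z_u$ point toward $v$ and are certified in each of $A_0,\dots,A_u$. They thus remain certified through stage $u$, and every replacement is legal.

An edge leaving a vertex of index $i\ge1$ lies inside a piece of $Z_i$ and receives its label from $A_i$ in stage $i$. It is not decertified afterwards, because in $A_i$ all edges in the coordinates of $D_i\cup\dots\cup D_r$ point toward $v$. An edge leaving a vertex of index $0$ is never overwritten, and it can be decertified only in the stated case. ◀

## 4 The Lower Bound

Each phase of our construction contains an AUSO in which vertices of small width are hard to find. The next lemma, proved in Section 5, supplies these AUSOs.

▶ **Lemma 10.** *Let $j\ge0$, $t\ge1$ and $d\ge2^{10j+30}t^2$ be integers, and let $\alpha_j=2^{-5j-2}$. For $|I|=d$ there is a distribution on $\mathcal R(I)$ with the following property. Every randomized algorithm that makes at most $t^j$ queries has probability at most $e^{-\alpha_jd/32}$ of querying a vertex of width less than $\alpha_jd$.*

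Fix integers $C\ge1$ and $n\ge2^{200C}$, and let $\gamma=2^{-30C}$. Set

$$d=\lfloor n/2\rfloor,\qquad t=\lfloor n^{1/3}\rfloor+1,\qquad j=3C,$$

$$T=t^j,\qquad w=\alpha_jd,\qquad m=\lceil w/32\rceil,\qquad M=\lceil2^{\gamma n}\rceil+1 .$$

Lemma 10 applies, since $d/t^2\ge n^{1/3}/16\ge2^{30C+30}$. Using $\gamma n\ge n^{0.85}$, we also have

$$n^C<T,\qquad 2T\le n^{2C}\le2^{\gamma n},\qquad M\le2^{2\gamma n},\qquad w\ge2^{-15C-4}n\ge2^{10}\gamma n. \tag{1}$$

**The random choices.** Fix $d$ disjoint pairs of coordinates in $[n]=\{1,\dots,n\}$. Each of the following choices uses fresh randomness.

- For $1\le i\le M+1$, the *window* $W_i$ contains one uniformly random coordinate from each pair.
- For $1\le i\le M+1$, the AUSO $H_i\in\mathcal R(W_i)$ is sampled from the distribution of Lemma 10.
- The vertex $v_1$ is uniform. For $1\le i\le M$, the vertex $v_{i+1}$ is obtained from $v_i$ by resampling the bits in $W_i$ uniformly.
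- The hidden vertex $z$ is uniform.

**The phases.** Let $Q_i$ be the extension of $H_i$ to $[n]$ toward $v_i$. This is the orientation that the rule should see in phase $i$. For $1\le i\le M$, let

$$O_i=[n]\setminus(W_i\cup W_{i+1}),\qquad Y_i=Z(O_i,v_i,m).$$

Phase $i$ will end when the walk enters $Y_i$. As $v_i$ and $v_{i+1}$ agree on $O_i$, both $Q_i$ and $Q_{i+1}$ are extensions toward $v_i$ of members of $\mathcal R([n]\setminus O_i)$. Lemma 9(b), with $r=1$, gives $P_i\in\mathcal R([n])$ with

$$P_i(x)=\begin{cases}Q_{i+1}(x)&\text{if }x\in Y_i,\\ Q_i(x)&\text{otherwise.}\end{cases}$$

All outgoing edges keep their labels, because all edges in the coordinates of $O_i$ point toward $v_i$. We also let $P_0=Q_1$, and let $Y_0$ be the whole cube.

**Combining the phases.** Let $Z_0$ be the whole cube. For $1\le i\le M$, let

$$D_i=\{a\in O_i:(v_i)_a=z_a\},\qquad Z_i=Z(D_i,z,m).$$

Then $Y_i\subseteq Z_i$. For $0\le i\le M$, obtain $P_i'$ by planting $Z_{i+1},\dots,Z_M$ in $P_i$.

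For $i\ge1$, all edges of $P_i$ in the coordinates of $D_i$ are certified and point toward $z$. By Lemma 8(ii), $Z_i$ is then absorbing in $P_i'$ as well. Lemma 9(a) now shows that

$$A(x)=P_i'(x),\qquad\text{where } i=\max\{u:x\in Z_u\},$$

defines an $n$-AUSO for every outcome of the random choices. We denote its distribution by $\mathcal D_{n,C}$.

Call a vertex *$i$-safe* if, in $Q_i$, it is drawn to each of $Z_{i+1},\dots,Z_M$.

▶ **Lemma 11.** *Let $1\le i\le M$. If $x\in Y_{i-1}\setminus Y_i$ is $i$-safe, then $A(x)=Q_i(x)$.*

**Proof.** At $x$, both $P_{i-1}$ and $P_i$ have the same outgoing edges as $Q_i$, with the same labels. The vertex $x$ lies in $Z_{i-1}$ and in no $Z_u$ with $u>i$.

If $x\in Z_i$, then $A(x)=P_i'(x)$, which equals $P_i(x)$ by Lemma 8(iii).

If $x\notin Z_i$, then $x$ differs from $z$ in at least $m$ coordinates of $D_i$. In $Q_i$, the corresponding edges leave $x$, are certified, and point toward $z$. So $x$ is also drawn to $Z_i$, and Lemma 8(iii) gives $A(x)=P_{i-1}'(x)=P_{i-1}(x)$. ◀

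Fix a rule, its random bits, and a starting vertex. We compare the walk on $A$ with an *ideal walk*, which does not depend on $z$. The ideal walk consists of phases $1,\dots,M$, each starting at the last vertex of the previous one. The rule keeps its memory throughout.

Phase $i$ proceeds as follows. If the current vertex $x$ lies in $Y_i$, the phase ends. Otherwise the rule is told $Q_i(x)$, which is nonempty, and makes a step. A phase is *long* if its first $T$ vertices all lie outside $Y_i$. In that case we stop the ideal walk at the $T$-th vertex of the phase.

For $i\geq2$, the edges of $Q_i$ in the coordinates of $O_{i-1}$ point toward $v_{i-1}$. Hence all vertices of phase $i$ lie in $Y_{i-1}$.

▶ **Lemma 12.** *With probability at least $1-2^{-2\gamma n}$, for every phase $i$ of the ideal walk, all vertices of the phase, including the last one, are $i$-safe.*

**Proof.** Condition on $W_1,\dots,W_i$, on $v_1,\dots,v_i$, and on $H_1,\dots,H_{i-1}$. These determine the ideal walk up to the start of phase $i$. Suppose that this phase is reached.

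Consider the first $T$ vertices that the rule would visit from there if it were shown $Q_i$ indefinitely, or fewer if it reaches the sink of $Q_i$. They include all vertices of phase $i$. Their restrictions to $W_i$ are the queries of an algorithm that makes at most $T$ queries to $H_i$. By Lemma 10, except with probability $e^{-w/32}$, each of them has at least $w$ certified outgoing edges in the coordinates of $W_i$.

Condition also on an $H_i$ for which this holds. The vertices considered are now fixed. Let $x$ be one of them, let $E\subseteq W_i$ be the coordinates of these certified edges at $x$, and let $i<u\le M$. The edge in coordinate $a\in E$ counts toward drawing $x$ to $Z_u$ if

$$a\notin W_u\cup W_{u+1}\qquad\text{and}\qquad(v_u)_a=z_a\ne x_a .$$

The coordinates of $E$ lie in different pairs, and $W_u$, $W_{u+1}$ and $z$ are independent of the conditioning. The bits in $W_i$ were resampled when $v_{i+1}$ was formed, so the bits of $v_u$ in $W_i$ are still uniform, even given all windows. These $|E|$ events are therefore independent, each with probability $1/16$. By the Chernoff bound, fewer than $m$ of them occur with probability at most $e^{-w/128}$.

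A union bound over $i$, $x$ and $u$, together with (1), bounds the failure probability by

$$M\bigl(e^{-w/32}+TMe^{-w/128}\bigr)\le2TM^2e^{-w/128}\le2^{5\gamma n}e^{-8\gamma n}\le2^{-2\gamma n}.\qquad◀$$

We can now prove our main result.

▶ **Theorem 13.** *Let $C\ge1$ and $n\ge2^{200C}$ be integers, and let $\gamma=2^{-30C}$. Run any rule from any fixed vertex on an AUSO sampled from $\mathcal D_{n,C}$. With probability at least $1-2^{-2\gamma n}$, the walk has at least $2^{\gamma n}$ steps, or it has $n^C$ consecutive steps that all ignore the same set of at least $\gamma n$ coordinates.*

**Proof.** Suppose that the event of Lemma 12 occurs. By Lemma 11, every answer given in the ideal walk is the true value $A(x)$. The ideal walk is thus an initial part of the walk on $A$.

Suppose that some phase $i$ is long. Its last vertex differs from $v_i$ on a set $S\subseteq O_i$ of size at least $m\ge\gamma n$. During the phase, a coordinate of $O_i$ is improving exactly when it differs from $v_i$, so once it agrees with $v_i$ it never changes. Hence all $T-1\ge n^C$ steps of the phase ignore $S$.

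Otherwise all $M$ phases are completed. For $i<M$, the last vertex of phase $i$ is $i$-safe, so it lies outside $Z_{i+1}\supseteq Y_{i+1}$. Each of the phases $2,\dots,M$ therefore contains a step, and the walk has at least $M-1\ge2^{\gamma n}$ steps. ◀

## 5 Keeping the Width Linear

We now prove Lemma 10 by induction on $j$. It suffices to consider deterministic algorithms.

For $j=0$, take $U_v$ with a uniformly random $v$. The width of the single queried vertex is binomial with mean $d/2$. It is less than $d/4$ with probability at most $e^{-d/16}$, which is small enough.

Let $j\ge1$. In this section we set

$$\alpha=\alpha_{j-1}=32\alpha_j,\qquad m=\lceil\sqrt d\,\rceil,\qquad s=8m/\alpha,\qquad \ell=\lfloor d/(8s)\rfloor .$$

The number $s$ is an integer. The assumption on $d$ gives

$$\frac d{8s}=\frac{\alpha d}{64m}\ge\frac{\alpha\sqrt d}{128}\ge t,\qquad\text{and so}\qquad\ell\ge t\quad\text{and}\quad\ell\ge\frac{\alpha d}{128m}. \tag{2}$$

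**The construction.** Following [2], but with a different stopping condition, we build a random tree. Each node has a coordinate set $J\subseteq I$ and an AUSO in $\mathcal R(J)$. The root has $J=I$, and its AUSO is the output.

If $|J|<d/2$, the node is a leaf and receives a fixed uniform AUSO. Otherwise it is *internal* and makes three independent random choices:

- an AUSO $B\in\mathcal R(J)$ from the distribution for $j-1$, which exists because $d/2\ge2^{10(j-1)+30}t^2$;
- a uniform vertex $v\in\{0,1\}^J$;
- a uniform sequence of $r=\lfloor|J|/s\rfloor$ disjoint *blocks* $D_1,\dots,D_r\subseteq J$, each of size $s$.

Obtain $B'$ by planting the cylinders $Z_i=Z(D_i,v,m)$ in $B$. The node has $r$ children, and child $i$ has the coordinate set $J\setminus(D_i\cup\dots\cup D_r)$. The AUSO of the node is given by Lemma 9(b), where $A_0=B'$ and $A_i$ is the extension to $J$, toward $v$, of the AUSO of child $i$.

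Every vertex $x$ has a *route* that starts at the root. At an internal node, let $i$ be the index of the restriction of $x$ to $J$, as in Lemma 9. If $i=0$, the route *stops* at the node. Otherwise it *passes* the node and continues to child $i$. Routes also stop at leaves. The answer to the query $x$ is determined by the random choices at the nodes of its route.

▶ **Lemma 14.** *A vertex whose route passes at most $2\ell$ nodes has width at least $\alpha_jd$.*

**Proof.** When the route continues from a node to child $i$, call $D_i$ *used* and call $D_{i+1},\dots,D_r$ *open*. If the route stops at an internal node, call all blocks of that node open.

The vertex lies outside the cylinder of every open block. In the AUSO of the corresponding node, the block therefore contributes at least $m$ certified outgoing edges. At a passed node, this follows from the definition of an extension. At the last node, it follows from Lemma 8(i), as these edges point toward $v$. By Lemma 9(b), all these edges remain certified up to the root.

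The used and open blocks are pairwise disjoint. They cover at least $d/2$ coordinates, since they miss only the coordinates of a leaf, or fewer than $s\le d/8$ coordinates of an internal node. There are thus at least $d/(2s)-2\ell\ge d/(4s)$ open blocks. The width is at least $md/(4s)=\alpha d/32=\alpha_jd$. ◀

Fix an algorithm that makes at most $t^j$ queries. We make the random choices of a node at the moment when the route of a query first reaches it. An internal node is *cheap* if it is passed by one of the first $t^{j-1}$ queries that reach it.

▶ **Lemma 15.** *Conditioned on everything that happened before its random choices are made, an internal node is cheap with probability at most $p=3t^{j-1}d\,e^{-m/4}$.*

**Proof.** Consider a modified run in which every query that reaches the node stops there, and is answered using $B$ in place of $B'$. This run does not depend on the node's vertex $v$ or on its blocks. It is a randomized query algorithm for $B$, whose randomness is provided by the other nodes.

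Consider the first $t^{j-1}$ queries that reach the node in this run. By induction, they all have width at least $\alpha|J|$ in $B$, except with probability $e^{-\alpha d/64}$. By (2), this is at most $e^{-m}$.

Fix such a query and a block $D_i$. The number of its certified outgoing edges in the coordinates of $D_i$ is hypergeometric with mean at least $\alpha s=8m$. It is at least $4m$, except with probability $e^{-m}$. Each of these edges points toward $v$ independently with probability $1/2$. So at least $m$ of them do, except with probability $e^{-m/4}$.

There are at most $d$ blocks. Hence, except with probability

$$e^{-m}+2t^{j-1}d\,e^{-m/4}\le p,$$

each of the queries considered is drawn to all of $Z_1,\dots,Z_r$ in $B$. In that case each of them has index $0$, and Lemma 8(iii) shows that $B'$ answers it as $B$ does. The true run then agrees with the modified run through these queries, and the node is not cheap. ◀

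The probability $p$ is only exponentially small in $\sqrt d$. To reach a vertex of small width, however, the algorithm needs many cheap nodes on a single route.

**Proof of Lemma 10.** Let $\mathcal E_i$ be the event that the route of some query contains at least $i$ cheap nodes. Let $N_i$ be the number of reached internal nodes that have at least $i$ cheap proper ancestors.

When a node is first reached, all its proper ancestors have been passed, so it is already known which of them are cheap. Lemma 15 therefore gives $\Pr[\mathcal E_{i+1}]\le p\,\mathbb E[N_i]$. A route has at most $d$ internal nodes, so $N_i\le t^jd$. Moreover, $N_i=0$ unless $\mathcal E_i$ occurs. Thus

$$\Pr[\mathcal E_{i+1}]\le3t^{2j}d^2e^{-m/4}\Pr[\mathcal E_i]\le e^{-m/8}\Pr[\mathcal E_i].$$

The last inequality uses $t^2\le d$, $j\le\ln d$ and $d\ge2^{30}$, which give $\ln(3t^{2j}d^2)\le\ln^2d+3\ln d\le\sqrt d/8$. By (2),

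$$\Pr[\mathcal E_\ell]\le e^{-m\ell/8}\le e^{-\alpha d/1024}=e^{-\alpha_jd/32}.$$

If a node is passed but is not cheap, then at least $t^{j-1}$ queries stop at it. There are at most $t\le\ell$ such nodes. Unless $\mathcal E_\ell$ occurs, the route of every query therefore passes at most $2\ell$ nodes. Lemma 14 completes the induction. ◀

## 6 Random-Edge and Other Fair Rules

▶ **Theorem 16.** *Let $C\ge2$ and $n\ge2^{200C}$ be integers, and let $\gamma=2^{-30C}$. Consider a $(k,\tau)$-fair rule with $k\le\gamma n$ and $\tau\le n^{C-2}$. From any fixed vertex of an AUSO sampled from $\mathcal D_{n,C}$, it makes at least $2^{\gamma n}$ steps with probability at least $1-2^{-\gamma n}$.*

**Proof.** Fix an AUSO, a set $S$ of $k$ coordinates, and a starting time. As $n^C\ge2n\tau$, the next $n^C$ steps all ignore $S$ with probability at most $2^{-2n}$. There are at most $2^n$ sets $S$. So the probability that the walk has fewer than $2^{\gamma n}$ steps and contains such a stretch is at most $2^{\gamma n}\cdot2^n\cdot2^{-2n}\le2^{-2\gamma n}$.

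By Theorem 13, the walk has fewer than $2^{\gamma n}$ steps with probability at most $2\cdot2^{-2\gamma n}\le2^{-\gamma n}$. ◀

▶ **Corollary 17.** *For every polynomially fair rule there is $\delta>0$ such that, for all large $n$, some $n$-AUSO has the following property. From all but a $2^{-\delta n}$ fraction of the starting vertices, the rule makes at least $2^{\delta n}$ steps with probability at least $1-2^{-\delta n}$. The same holds for every $(o(n),n^{O(1)})$-fair rule.*

**Proof.** Apply Theorem 16 with a suitable constant $C$ and a uniformly random starting vertex. Some AUSO in the support of $\mathcal D_{n,C}$ has failure probability at most $2^{-\gamma n}$. Markov's inequality gives the claim with $\delta=\gamma/2$. ◀

A rule that always switches each improving coordinate with conditional probability at least $\varepsilon$ is $(1,\lceil1/\varepsilon\rceil)$-fair. With this observation, the corollary is seen to cover the following rules.

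- **Random-Edge**, which is $(1,n)$-fair.
- **Weighted Random-Edge**, provided that the ratios between the weights are polynomially bounded. The weights may be secret and may depend on the entire history.
- **Any rule mixed with Random-Edge**, where each step is a Random-Edge step with probability at least $n^{-O(1)}$. The other steps may follow Random-Facet or any other strategy.
- **Round-robin rules** on the $n$ coordinates or the $2n$ edge directions, even with a secret random order. They are $(1,2n)$-fair.
- **Random-Facet with its recursion cut off at depth $h=o(n)$**, where the remaining faces are solved by Random-Edge. Any $h+1$ coordinates include one that the recursion has not fixed, so this rule is $(h+1,n)$-fair.

The parameter $C$ in Theorem 16 may also grow with $n$. Taking $C=o(\log n)$ gives a lower bound of $2^{n^{1-o(1)}}$ for every $(1,n^{o(\log n)})$-fair rule.

## 7 Concluding remarks and open problems

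Every polynomially fair pivoting rule has worst-case complexity $2^{\Theta(n)}$ on $n$-AUSOs. Hansen and Zwick [6, Lemma 26] show that Random-Edge solves a $(k,\ell)$-*layered* $n$-AUSO in at most $k\ell n^\ell$ expected steps. The AUSOs that Corollary 17 provides for Random-Edge are consequently not $(2^{o(n)},o(n/\log n))$-layered.

Some bound on $\tau$ is necessary. Let $L=\lceil2e^{2\sqrt n}\rceil$, and restart Random-Facet from the current vertex every $L$ steps. By [4] and Markov's inequality, each attempt reaches the sink with probability at least $1/2$. This rule is $(1,2L)$-fair and makes at most $2L$ steps in expectation.

Three questions remain. How does the best possible running time depend on $\tau$ between the polynomial range and $2^{O(\sqrt n)}$? What is the correct base of the exponent for Random-Edge, given that our constants are very small and were not optimized? Finally, does a lower bound for all polynomially fair rules hold on linear programs?

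## References

1. D. Avis and O. Friedmann. An exponential lower bound for Cunningham's rule. arXiv:1305.3944, 2013.
2. J. Baligács, Y. Disser, and N. Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748, 2026.
3. O. Friedmann, T.D. Hansen, and U. Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. In *Proc. of 43rd STOC*, pages 283–292, 2011.
4. B. Gärtner. The Random-Facet simplex algorithm on combinatorial cubes. *Random Structures and Algorithms*, 20(3):353–381, 2002.
5. T.D. Hansen, M. Paterson, and U. Zwick. Improved upper bounds for Random-Edge and Random-Jump on abstract cubes. In *Proc. of 25th SODA*, pages 874–881, 2014.
6. T.D. Hansen and U. Zwick. Random-Edge is slower than Random-Facet on abstract cubes. In *Proc. of 43rd ICALP*, pages 51:1–51:14, 2016.
7. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
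8. G. Kalai. A subexponential randomized simplex algorithm. In *Proc. of 24th STOC*, pages 475–482, 1992.
9. J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16(4–5):498–516, 1996.
10. J. Matoušek and T. Szabó. RANDOM EDGE can be exponential on abstract cubes. *Advances in Mathematics*, 204(1):262–277, 2006.
11. I. Schurr and T. Szabó. Finding the sink takes some time: An almost quadratic lower bound for finding the sink of unique sink oriented cubes. *Discrete & Computational Geometry*, 31(4):627–642, 2004.
12. I. Schurr and T. Szabó. Jumping doesn't help in abstract cubes. In *Proc. of 11th IPCO*, pages 225–235, 2005.
13. T. Szabó and E. Welzl. Unique sink orientations of cubes. In *Proc. of 42nd FOCS*, pages 547–555, 2001.
14. A. Thomas. Exponential lower bounds for history-based simplex pivot rules on abstract cubes. arXiv:1706.09380, 2017.
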